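\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\floatstyle{boxed}
\newfloat{algo}{htbp}{loa}
\floatname{algo}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
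\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Sample Complexity for Efficient Testable Learning\\ of Halfspaces with Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples a polynomial-time algorithm needs in order to testably learn halfspaces with adversarial label noise under the Gaussian distribution. For every approximation ratio $\alpha$ above an absolute constant, we give a $\poly(d/\eps)$-time tester-learner that outputs a halfspace with error $\alpha\cdot\opt+\eps$ from $\wt O((d+d^2/\alpha^2)/\eps)$ samples. Only $\wt O(d/\eps)$ of them need labels, and $\opt$ is the error of the best halfspace with an arbitrary threshold. We also prove a lower bound for low-degree polynomial tests that matches this sample size, up to logarithmic factors, in $d$, $\alpha$ and $\eps$ simultaneously. The algorithm is a Perceptron whose updates are certified on held-out data by a spectral test of weak anti-concentration.
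\end{abstract}

\section{Introduction}

A halfspace is a classifier $x\mapsto\sign(f(x))$, where $f:\R^d\to\R$ is affine and $\sign(0)=1$. It is \emph{homogeneous} if $f(0)=0$. Algorithms for learning halfspaces from consistent labels go back to the Perceptron~\cite{Ros58}. When the labels are arbitrary and nothing is assumed about the examples, the problem is believed to be intractable~\cite{Dan16}.

Much more can be done when the examples are Gaussian. Let $\opt$ be the error of the best halfspace. Error $\opt+\eps$ is then achievable in time $d^{\poly(1/\eps)}$~\cite{KKMS08}, and error $O(\opt)+\eps$ in time $\poly(d/\eps)$~\cite{ABL17,DKS18}. These guarantees rest on an assumption that the user cannot verify. Rubinfeld and Vasilyan proposed a model in which the algorithm has to check whatever part of the assumption it uses.

\begin{definition}[Testable Learning~\cite{RV23}]
An algorithm receives independent samples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$ and either rejects or outputs a classifier $h$. Write $\err(h)=\pr_{(x,y)\sim D}[h(x)\ne y]$, and let $\opt$ be the infimum of $\err$ over a class $\mathcal C$. The algorithm is a \emph{tester-learner} for $\mathcal C$ with respect to $\normal(0,I)$, with error $\alpha\cdot\opt+\eps$ and failure probability $\tau$, if:
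\begin{itemize}
\item (Completeness) When the $x$-marginal of $D$ is $\normal(0,I)$, it rejects with probability at most $\tau$.
\item (Soundness) For every $D$, it outputs an $h$ with $\err(h)>\alpha\cdot\opt+\eps$ with probability at most $\tau$.
\end{itemize}
\end{definition}

The first tester-learners for halfspaces had $\alpha=1$ and complexity $d^{\poly(1/\eps)}$~\cite{RV23,GKK23}. Diakonikolas, Kane, Kontonis, Liu and Zarifis~\cite{DKKLZ23} obtained $\alpha=O(1)$ in time $\poly(d/\eps)$ for homogeneous halfspaces; see also~\cite{GKSV23a}. Their tester compares a large constant number of moments with those of the Gaussian, and its sample size is a correspondingly large power of $d$. Gollakota, Klivans, Stavropoulos and Vasilyan~\cite{GKSV23b} showed that four moments suffice. Their tests, as stated, take on the order of $d^4/\sigma^2$ samples for a band of width $\sigma$. For general halfspaces, \cite{DKLZ24} obtained error $\wt O(\sqrt{\opt})+\eps$ from $\poly(d/\eps)$ samples.

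If running time is ignored, $\wt O(d/\eps)$ samples give error $2\,\opt+\eps$ under every distribution, and no test is needed. This leads to the following question.
\begin{center}
\emph{How many samples does a polynomial-time tester-learner for halfspaces need,\\ and how does the answer depend on the approximation ratio?}
\end{center}

\paragraph{Main Result}
Our answer is $(d+d^2/\alpha^2)/\eps$, up to logarithmic factors. The upper bound is the following.

\begin{theorem}[Sample-Efficient Testable Learning of Halfspaces]\label{thm:main}
There is an absolute constant $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $\eps,\tau\in(0,1/2)$, the class of all halfspaces on $\R^d$ has a tester-learner with respect to $\normal(0,I)$ with error $\alpha\cdot\opt+\eps$ and failure probability $\tau$. It uses
\[
O\Big(\frac d\eps\,\log^3\frac d\eps\,\log\frac1\tau\Big)\ \text{labeled samples and}\quad
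O\Big(\frac{d+d^2/\alpha^2}{\eps}\,\log^4\frac d\eps\,\log\frac1\tau\Big)\ \text{unlabeled samples}.
\]
It runs in time $\poly(d/\eps)\log(1/\tau)$, and its hypothesis is a halfspace.
\end{theorem}

With $\alpha=\alpha_0$, the theorem gives the error guarantee of~\cite{DKKLZ23} from $\wt O(d^2/\eps)$ samples and without the restriction to homogeneous halfspaces. With $\alpha=\Theta(\sqrt d)$ it uses $\wt O(d/\eps)$ samples, which is nearly optimal even when $\opt=0$~\cite{Lon95}. Our second theorem gives evidence that no part of this tradeoff can be improved.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $0<\eps\le1/16$, $\alpha\ge2$, $k\ge1$ and $k\alpha^2\log^2\alpha\le cd$. There are distributions $D_0$ and $D_v$ on $\R^d\times\{\pm1\}$, indexed by the unit vectors $v\perp e_1$, such that:
\begin{enumerate}[label=(\roman*)]
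\item The $x$-marginal of $D_0$ is $\normal(0,I)$, and every classifier has error at least $4\eps$ under $D_0$.
\item Under each $D_v$, some homogeneous halfspace has error at most $\eps/\alpha$.
\item If $n\le c\,d^2/(\eps\,\alpha^2k^2\log^2\alpha)$ and $v$ is uniformly random, then every polynomial $F$ of degree at most $k$ in $n$ labeled samples satisfies
$\big|\E_v\E_{D_v^n}[F]-\E_{D_0^n}[F]\big|\le0.1\sqrt{\Var_{D_0^n}[F]}$.
\end{enumerate}
\end{theorem}

A tester-learner with error $\alpha\cdot\opt+\eps$, even one for homogeneous halfspaces only, distinguishes $D_0$ from $D_v$. On $D_0$ it outputs a classifier of error at least $4\eps$. On $D_v$ it rejects or outputs one of error at most $2\eps$. A further $O(1/\eps)$ samples tell these outcomes apart. By Theorem~\ref{thm:lower}, polynomials of polylogarithmic degree need $\wt\Omega(d^2/(\alpha^2\eps))$ samples for this task. When the condition on $\alpha$ fails, the bound in (iii) is $O(d/\eps)$ and the unconditional $\Omega(d/\eps)$ bound of~\cite{Lon95} takes over. Without the testing requirement, $\wt O(d/\eps)$ samples give error $O(\opt)+\eps$ in polynomial time (Remark~\ref{rem:plain}). Thus the $d^2$ term is the cost of testing.

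We note the limits of these results. Low-degree bounds are a standard form of evidence for hardness~\cite{KWB19}, but they do not cover all polynomial-time algorithms, and exceptions are known for other problems~\cite{ZSWB22,DK22,JV26}. The constant $\alpha_0$ and the exponent in the running time are large. Completeness is proved for the Gaussian only, whereas the tester of~\cite{GKSV23b} accepts a wider family of marginals.

\paragraph{Related Work}
The closest algorithm is that of~\cite{GKSV23b}, from which we take the idea that weak anti-concentration in a band is the property to certify. They certify it through fourth moments. For homogeneous halfspaces and constant $\alpha$, one would expect their argument and the fourth-moment certificate of~\cite{BBH12} to give a quadratic dependence on $d$. However, that certificate needs about $\rho d^2$ samples to control all subsets of density $\rho$, and our tradeoff requires $\rho^2d^2$. Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT24} reached $\rho^2d^{2+\kappa}$ in polynomial time for each fixed $\kappa>0$, and $\wt O(\rho^2d^2)$ in quasi-polynomial time. Lemmas~\ref{lem:certificate} and~\ref{lem:norm} below give $\wt O(d+\rho^2d^2)$ in polynomial time, which may be of separate interest. They use the Cauchy--Schwarz and partial transposition device from work on random third-order tensors~\cite{HSS15,GM15}.

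Our lower bound uses the hidden-direction method of~\cite{DKS17} and the low-degree calculation of Mao and Wein~\cite{MW21}, who identified the threshold $\rho^2d^2$ for planted sparse vectors. The new part is an instance that gains the factor $1/\eps$ and keeps the exponent of $\alpha$.

\subsection{Overview of Techniques}

Fix an error level $\eta$ and let $\rho=\Theta(1/\alpha)$. We either find a halfspace with error $O(\eta)$ or prove that $\opt=\Omega(\rho\eta)$. To do so we run the Perceptron. At each iterate $f$ of large error we construct a vector $g$ with $\ip gf\le0$. We then certify that $\ip g{f^*}$ is noticeably positive if $f^*$ has error much smaller than $\rho\eta$. If this goes on for too long, no such $f^*$ exists. Unlike~\cite{DKKLZ23}, we never bound the distance to $f^*$ or the mass of a disagreement region.

\paragraph{Certified Updates}
The vector $g$ combines two signed averages. The first is over the mistakes of $f$, weighted by the inverse of their distance to its boundary, and it makes $\ip gf$ negative. Weights of this kind appear in the disagreement tester of~\cite{GKSV23b} and in Perceptron algorithms for Massart noise~\cite{CKST24}. The second is over a slab $R$ of mass at least $\eta$. Let $N$ be the scale of $f^*$ on $R$. Our spectral test shows that the average of $|f^*|$ on $R$ is $\Omega(\sqrt\rho N)$. If the second moment of $f^*$ is $O(N^2)$ in both averages, then by Cauchy--Schwarz the mistakes of $f^*$ cost only $O(\sqrt{\opt/\eta}\,N)$.

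\paragraph{Reusing Samples}
There are polynomially many updates, so we cannot draw new data for each one. We compute all updates from one sample and round the iterates to a grid of size $\exp(\wt O(d))$. We verify them on separate samples. Verification can stop the algorithm but cannot steer it, so the spectral test faces only polynomially many slabs, all chosen independently of its data. The sampling error in $g$ can be much larger than the margin $\sqrt\rho N$. We remove it exactly, using a linear program that slightly reweights the held-out points.

\paragraph{Large Thresholds}
The boundary of $f$ may lie outside the ball of radius $t\approx\sqrt{2\log(1/\eta)}$. Then no suitable slab lies near it, and the mistakes of $f$ can have large variance in some directions. We move the slab inward, toward the mistakes, and bound their total excess variance by a constant times the squared radius of the ball's cross-section there. It follows that either the second moment bound holds, or $f^*$ disagrees with $f$ at one of $2d$ explicit points of the ball. We call these points \emph{anchors}; their role resembles that of the localization centers of~\cite{DKLZ24}. A correctly guessed anchor supplies a valid update for every distant iterate of the same orientation. There are two orientations, so two levels of guessing suffice.

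\subsection{Preliminaries}

We assume $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between uses; constants with subscripts are fixed. We write $\varphi$ for the standard normal density, $\|\cdot\|$ for the Euclidean and operator norms, $a_+=\max(a,0)$, and $\avg_S$ for the average over a finite list $S$. Put $\bar x=(x,1)$. We identify an affine function with its coefficient vector in $\R^{d+1}$, so that $f(x)=\ip f{\bar x}$. As is customary, we ignore numerical precision in eigenvector computations and linear programming.

The first fact below follows from Hoeffding's and Bernstein's inequalities applied on a net; see~\cite{Ver18}. The second is a form of the matrix Chernoff bound~\cite{Tro12}.

\begin{fact}\label{fact:subg}
Let $z_1,\dots,z_m$ be i.i.d.\ in $\R^p$, and suppose $v\cdot z_1$ has subgaussian norm at most $\kappa$ for all unit $v$, where $\kappa\ge1$. Let $0<a\le1$. The empirical mean is within $a$ of $\E[z_1]$ except with probability $\exp(Cp-ca^2m/\kappa^2)$. The empirical second moment matrix is within $a$ of $\E[z_1z_1^\top]$ except with probability $\exp(Cp-ca^2m/\kappa^4)$.
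\end{fact}

\begin{fact}\label{fact:chernoff}
Let $Y_j$ be independent positive semidefinite $p\times p$ matrices with $\|Y_j\|\le b$, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, $\|\sum_jY_j\|\le C\|\sum_j\E[Y_j]\|+Cb\log(p/\delta)$.
\end{fact}

\paragraph{Thin Slabs}
A \emph{thin slab} is a set $R=\{x:|w\cdot x-s|\le\sigma\}$, where $\|w\|=1$, $s\ge0$ and $0<\sigma\le1/\max(1,s)$. Let $x_\perp$ be the projection of $x$ onto $w^\perp$, which we identify with $\R^{d-1}$. The local coordinates of $x$ are
\[
\psi(x)=\big(1,\ (w\cdot x-s)/\sigma,\ x_\perp\big).
\]
For an affine function $f(x)=f(sw)+a(w\cdot x-s)+b\cdot x_\perp$, define
\[
\|f\|_R^2=f(sw)^2+\sigma^2a^2+\|b\|^2.
\]
This is the squared norm of its coefficient vector in local coordinates. For $x\in R$ we have
\begin{equation}\label{eq:pointwise}
|f(x)|\le\sqrt2\,\|f\|_R+|b\cdot x_\perp|.
\end{equation}

\begin{fact}\label{fact:slab}
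The Gaussian mass of a thin slab $R$ lies in $[\sigma\varphi(s),6\sigma\varphi(s)]$. Under $\normal(0,I)$ conditioned on $R$, every $f$ with $\|f\|_R=1$ has subgaussian norm at most $C$ and satisfies $\E[f^2]\ge2c_0$ and $\E|f|\ge2c_0$, for an absolute constant $c_0\in(0,1)$.
\end{fact}
\begin{proof}
For $|\xi|\le1$, the ratio $\varphi(s+\sigma\xi)/\varphi(s)$ lies between $e^{-1/2}e^{-s\sigma\xi}$ and $e$. Integrating gives the mass bounds. On $R$, the variable $\xi=(w\cdot x-s)/\sigma$ therefore has density at least $c$ on $[-1,1]$, and $x_\perp$ is an independent standard Gaussian. This gives the subgaussian bound and $\E[f^2]\ge c$. Finally, $\E|f|\ge\E[f^2]^{3/2}/\E[f^4]^{1/2}$ by H\"older's inequality.
\end{proof}

\section{Testing Weak Anti-Concentration in a Slab}

This section gives the only test that needs more than $\wt O(d)$ points per slab. It uses no labels.

\begin{definition}
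Let $Q$ be a distribution on a thin slab $R$. An affine function $f\ne0$ is \emph{$\rho$-spread} under $Q$ if
$\E_{x\sim Q}\big[\min\{\sqrt\rho\,|f(x)|/\|f\|_R,\ 1\}\big]\ge c_0\rho/4$.
\end{definition}

\begin{proposition}[Spread Tester]\label{prop:spread}
There is an absolute constant $\rho_0\in(0,1)$ with the following property. Let $\rho_0/\sqrt d\le\rho\le\rho_0$ and $\delta\in(0,1/2)$, and let $Q$ be a distribution on a thin slab $R$. Given $m=\lceil C(d+\rho^2d^2)\log^4(d/\delta)\rceil$ samples from $Q$, Algorithm~\ref{alg:spread} runs in time $\poly(m)$ and satisfies:
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is $\normal(0,I)$ conditioned on $R$, it accepts with probability at least $1-\delta$.
\item If some $f\neq0$ is not $\rho$-spread under $Q$, it accepts with probability at most $\delta$.
\end{enumerate}
\end{proposition}

\begin{algo}
\textbf{Input:} Points $x_1,\dots,x_m$ of a thin slab $R$; a parameter $\rho$.\\
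\textbf{Output:} Accept or reject.
\begin{enumerate}
\item Let $z_i=(x_i)_\perp$ and $H_i=z_iz_i^\top-I$.
\item Form the symmetric block matrix $B$ with blocks $B_{ij}=H_jH_i$ for $i\ne j$ and $B_{ii}=0$.
\item Accept if and only if
\[
\sum_i\psi(x_i)\psi(x_i)^\top\succeq c_0mI\qquad\text{and}\qquad
\Big\|\sum_iH_i^2\Big\|+\rho m\|B\|\le(c_0m/8)^2 .
\]
\end{enumerate}
\caption{Spread-Test}\label{alg:spread}
\end{algo}

The order of the factors in $B_{ij}$ matters. The blocks $H_iH_j$ would serve equally well in Lemma~\ref{lem:certificate}, but they form a matrix of norm about $md$ on Gaussian data. The reversed blocks give about $m+d\sqrt m$.

\begin{lemma}\label{lem:certificate}
For every $E\subseteq[m]$ and every unit vector $b$,
\[
\sum_{i\in E}(b\cdot z_i)^2\le|E|+\Big(\Big\|\sum_{i=1}^mH_i^2\Big\|+|E|\,\|B\|\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The left side is $|E|+b^\top\sum_{i\in E}H_ib\le|E|+\|\sum_{i\in E}H_ib\|$. Moreover,
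\[
\Big\|\sum_{i\in E}H_ib\Big\|^2=\sum_{i\in E}b^\top H_i^2b+\sum_{i\ne j\in E}b^\top H_jH_ib .
\]
The first sum is at most $\|\sum_{i\le m}H_i^2\|$. The second is the quadratic form of $B$ at $\mathbf 1_E\otimes b$, a vector of squared norm $|E|$.
\end{proof}

\begin{lemma}[Norm of the Certificate]\label{lem:norm}
Let $z_1,\dots,z_m$ be independent standard Gaussians in $\R^{d-1}$, let $\ell=\log(md/\delta)$ and $\Lambda=d+\ell$, and suppose $m\ge C\Lambda$. With probability at least $1-\delta/2$,
\[
\Big\|\sum_iH_i^2\Big\|\le C\Lambda m\qquad\text{and}\qquad\|B\|\le C\big(m+\Lambda\ell\sqrt m\big).
\]
\end{lemma}
\begin{proof}
By Gaussian tail bounds and Fact~\ref{fact:subg}, with probability at least $1-\delta/6$,
\begin{equation}\label{eq:good}
\|z_i\|^2\le C\Lambda\ \text{ for all }i,\qquad(z_i\cdot z_j)^2\le C\Lambda\ell\ \text{ for all }i\ne j,\qquad\sum_iz_iz_i^\top\preceq2mI .
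\end{equation}
The first claim follows, since $H_i^2\preceq\|z_i\|^2z_iz_i^\top+I$.

For every fixed matrix $A$, the variance formula for Gaussian quadratic forms gives
\begin{equation}\label{eq:var}
\E\big[\ip{H_i}A^2\big]\le2\|A\|_F^2 .
\end{equation}
Let $K$ be the Gram matrix with entries $\ip{H_i}{H_j}$. Its norm equals that of $\sum_i\mathrm{vec}(H_i)\mathrm{vec}(H_i)^\top$. On~\eqref{eq:good}, each summand has norm at most $C\Lambda^2$. Replace any larger summand by zero, which only decreases its expectation, and apply Fact~\ref{fact:chernoff} with~\eqref{eq:var}. Outside a further event of probability $\delta/6$,
\begin{equation}\label{eq:K}
\|K\|\le C(m+\Lambda^2\ell).
\end{equation}

Next we decouple. Label the indices by distinct nonzero vectors of $\mathbb F_2^r$, where $m<2^r\le2m$. Each linear functional on $\mathbb F_2^r$ splits $[m]$ into a set $E$ where it vanishes and a set $F$ where it does not. Two distinct labels are linearly independent, so each pair $(i,j)$ with $i\neq j$ lies in $E\times F$ for exactly a quarter of the functionals. Hence $\|B\|\le4\max\|X\|$, where $X=(H_jH_i)_{i\in E,j\in F}$ and the maximum is over at most $2m$ splits.

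Fix a split and condition on $(z_i)_{i\in E}$. The block columns $X_j=(H_jH_i)_{i\in E}$, for $j\in F$, are now independent, and $XX^\top=\sum_{j\in F}X_jX_j^\top$. For a block vector $a=(a_i)_{i\in E}$, coordinate $k$ of $X_j^\top a=\sum_iH_iH_ja_i$ is $\ip{H_j}{\sum_iH_ie_ka_i^\top}$. By~\eqref{eq:var},
\[
\E_{z_j}\|X_j^\top a\|^2\le2\sum_k\Big\|\sum_{i\in E}H_ie_ka_i^\top\Big\|_F^2
=2\sum_{i,i'\in E}\ip{H_i}{H_{i'}}\,(a_i\cdot a_{i'})\le2\|K_E\|\,\|a\|^2,
\]
where $K_E$ is the principal submatrix of $K$ on $E$. For a unit vector $b$,
\[
H_jH_ib=(z_i\cdot z_j)(z_i\cdot b)z_j-(z_j\cdot b)z_j-(z_i\cdot b)z_i+b .
\]
Thus, on~\eqref{eq:good},
\[
\|X_jb\|^2\le C\sum_{i\in E}\big(\Lambda^2\ell\,(z_i\cdot b)^2+\Lambda^2\big)\le Cm\Lambda^2\ell .
\]
Apply Fact~\ref{fact:chernoff} to the matrices $X_jX_j^\top$, again replacing by zero those that exceed this bound, with failure probability $\delta/(12m)$. Take a union bound over the splits. On~\eqref{eq:good} nothing is replaced, so by~\eqref{eq:K} every split satisfies
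\[
\|X\|^2\le Cm\|K\|+Cm\Lambda^2\ell^2\le C(m^2+m\Lambda^2\ell^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
For (i), the first check passes with probability at least $1-\delta/2$ by Facts~\ref{fact:subg} and~\ref{fact:slab}. By Lemma~\ref{lem:norm}, with probability at least $1-\delta/2$ the left side of the second check is at most
$Cm^2(\Lambda/m+\rho+\rho\Lambda\ell/\sqrt m)$.
Since $\Lambda\le2d\ell$, this is at most $(c_0m/8)^2$ when $\rho_0$ is small enough and the constant in $m$ is large enough. We also require $\rho_0\le c_0/24$.

For (ii), fix an $f$ that is not $\rho$-spread, scaled so that $\|f\|_R=1$. Let $Y_i=\min\{\sqrt\rho|f(x_i)|,1\}$ and $E=\{i:Y_i=1\}$. We claim that acceptance implies $\sum_iY_i\ge c_0\rho m/2$. This is clear if $|E|>\rho m$. Otherwise, \eqref{eq:pointwise}, Lemma~\ref{lem:certificate} and the second check give
\[
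\sum_{i\in E}f(x_i)^2\le4\rho m+2(\rho m+c_0m/8)\le c_0m/2 .
\]
The first check gives $\sum_if(x_i)^2\ge c_0m$. Hence
\[
\sum_iY_i\ge\sum_{i\notin E}Y_i^2=\rho\sum_{i\notin E}f(x_i)^2\ge c_0\rho m/2,
\]
as claimed. The $Y_i$ are independent, lie in $[0,1]$ and have mean below $c_0\rho/4$. By the Chernoff bound, the test accepts with probability at most $e^{-c_0\rho m/12}\le\delta$.
\end{proof}

\section{Sample-Efficient Testable Learning of Halfspaces}

We derive Theorem~\ref{thm:main} from the following statement about a single error level. Put $c_1=(c_0/3200)^2$.

\begin{proposition}[Learn or Refute]\label{prop:level}
Let $0<\eta\le1/5$, $\rho_0/\sqrt d\le\rho\le\rho_0$ and $L=\log(d/\eta)$. Algorithm~\ref{alg:level} draws $O(dL^3/\eta)$ labeled and $O((d+\rho^2d^2)L^4/\eta)$ unlabeled samples and runs in time $\poly(d/\eta)$. It ends by making one of three assertions:
\begin{enumerate}[label=(\roman*)]
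\item a halfspace $h$, which it outputs, has $\err(h)\le40\eta$;
\item the $x$-marginal of $D$ is not $\normal(0,I)$, in which case we say that it rejects;
\item $\opt\ge c_1\rho\eta/6$.
\end{enumerate}
For every $D$, the assertion is false with probability at most $\eta/4$.
\end{proposition}

Section~\ref{ssec:update} constructs and analyzes one update, and Section~\ref{ssec:final} assembles the updates into the algorithm. Throughout, $t\ge1$ is the solution of $\varphi(t)=\eta t$. It satisfies $t^2\le2\log(1/\eta)\le1/\eta$. We set
\[
\gamma=\frac{c_0\sqrt{\rho_0}}{2048}\cdot\frac{\eta^2}{d},\qquad
\Gamma=4\sqrt{d/\eta},\qquad T=\lceil5/\gamma^2\rceil,\qquad J=3(2dT)^2T .
\]
Let $m=\lceil C_0dL^3\rceil$ for a sufficiently large constant $C_0$. Let $m'=O((d+\rho^2d^2)L^4)$ be the sample size of Proposition~\ref{prop:spread} for $\delta=\eta/(20J)$. We use three independent samples: labeled samples $S$ and $S'$ of size $n=\lceil2m/\eta\rceil\le3m/\eta$, and an unlabeled sample $U$ of size $\lceil2m'/\eta\rceil$.

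For an event $E$, let $S[E]$ be the first $m$ points of $S$ that lie in $E$. If $E$ is fixed and $S[E]$ exists, its points are i.i.d.\ from $D$ conditioned on $E$.

\subsection{From Large Error to a Certified Update}\label{ssec:update}

Write the current affine function as
\[
f(x)=\chi\,(\lambda\,w\cdot x-\beta),\qquad\chi\in\{\pm1\},\quad\|w\|=1,\quad\lambda,\beta\ge0,
\]
using a fixed rule when there is a choice. We call $\chi$ its \emph{orientation}. Let $\theta=\min(\beta/\lambda,t)$, with $\theta=t$ if $\lambda=0$. Call $f$ \emph{central} if $\theta<t$ and \emph{remote} if $\theta=t$. A remote $f$ has $\beta\ge\lambda t$, so
\begin{equation}\label{eq:remote}
\chi f(q)\le0\qquad\text{whenever }\|q\|\le t .
\end{equation}
Define
\[
h_f(x)=\sign\big(\chi(w\cdot x-\theta)\big),\qquad u(x)=|w\cdot x-\theta|,\qquad\sigma=\eta/\varphi(\theta)\in[\eta,1/t].
\]
For remote $f$ we have $\sigma=1/t$. We next define a set $P$ of mistakes, the \emph{admissible} values of a scale $\Delta$, and a center $s$.
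\begin{itemize}
\item If $f$ is central, $P=\{(x,y):h_f(x)\ne y,\ u(x)>\sigma\}$. The only admissible scale is $\Delta=\sigma$, and $s=\theta$.
\item If $f$ is remote, $P=\{(x,y):h_f(x)\ne y,\ u(x)>\sigma,\ |w\cdot x|\le t\}$. The admissible scales are those among $2\sigma,4\sigma,8\sigma,\dots$ that are less than $4t$, and $s=t-\Delta/4$. On $P$ we have $y=\chi$ and $u\le2t$.
\end{itemize}
In both cases $0\le s\le\theta$. Hence $R=\{x:|w\cdot x-s|\le\sigma\}$ is a thin slab of Gaussian mass at least $\sigma\varphi(\theta)=\eta$. Let $\omega(x)=\min\{1,\Delta/u(x)\}$. Since $\theta-s\le\Delta/4$,
\begin{equation}\label{eq:omega}
\omega(x)\,|w\cdot x-s|\le5\Delta/4 .
\end{equation}
Finally, put
\[
g(S)=\avg_{S[P]}\big[\omega(x)\,y\bar x\big]+\tfrac14\avg_{S[R]}\big[y\bar x\big],\qquad
M(S)=\avg_{S[P]}\big[\omega(x)^2x_\perp x_\perp^\top\big].
\]
An \emph{anchor} is a pair $(\chi,q)$ with $\chi\in\{\pm1\}$ and $\|q\|\le t$.

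\begin{algo}
\textbf{Input:} An affine function $f$; the samples $S,S',U$.\\
\textbf{Output:} A halfspace, a rejection, or a vector $g$ with a list of anchors. The procedure rejects if a check fails or if a sample has too few points in a required set.
\begin{enumerate}
\item\label{line:stop} If $h_f$ errs on at most $20\eta n$ points of $S$, output $h_f$ and stop.
\item If $f$ is central, let $\Delta=\sigma$. Otherwise let $\Delta$ be the least of $2\sigma,4\sigma,\dots$ such that $u\le\Delta$ on at least half of $S[P]$.
\item\label{line:trace} Let $g=g(S)$. Let $v_1,\dots,v_{d-1}\in w^\perp$ be an orthonormal eigenbasis of $M(S)$, with eigenvalues $\mu_j$. Check that $\sum_j(\mu_j-5)_+\le8\Delta/\sigma$.
\item\label{line:holdout} Perform the held-out checks:
\begin{enumerate}[label=(\alph*)]
\item $M(S')\preceq M(S)+2I$ and $\avg_{S'[R]}[x_\perp x_\perp^\top]\preceq2I$.
\item There are $\kappa_1,\dots,\kappa_m\in[-\frac18,\frac18]$ with $g-g(S')=\frac1m\sum_i\kappa_i\bar x_i$, where $x_1,\dots,x_m$ are the points of $S'[R]$.
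\item Algorithm~\ref{alg:spread} accepts the first $m'$ points of $U$ in $R$.
\end{enumerate}
\item Return $g$. If $f$ is remote, also return the $2d$ anchors $(\chi,sw\pm z)$, where $z$ ranges over $(\Delta/4)w$ and the vectors $\sqrt{t^2-s^2}\,v_j$.
\end{enumerate}
\caption{Certified-Update}\label{alg:update}
\end{algo}

Consider Algorithm~\ref{alg:update} on a remote $f$. At least half of $S[P]$ has $u>\Delta/2$. This follows from the minimality of $\Delta$ or, if $\Delta=2\sigma$, from the definition of $P$. In particular $\Delta<4t$, so $\Delta$ is admissible and the returned points have norm at most $t$.

\begin{lemma}\label{lem:violated}
The vector $g$ of Algorithm~\ref{alg:update} satisfies $\ip gf\le0$.
\end{lemma}
\begin{proof}
Let $f_1(x)=\chi(w\cdot x-\theta)$. On $P$ we have $yf_1(x)=-u(x)$, and so $\omega yf_1=-\min(u,\Delta)$. If $f$ is central, then $f=\lambda f_1$ and $\ip g{f_1}\le-\sigma+\sigma/4<0$.

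If $f$ is remote, then $f=\lambda f_1-(\beta-\lambda t)f_2$, where $f_2$ is the constant function $\chi$. On $R$ we have $|f_1|\le\Delta/4+\sigma\le3\Delta/4$. As half of $S[P]$ has $u>\Delta/2$, we get $\ip g{f_1}\le-\Delta/4+3\Delta/16<0$. As $y=\chi$ on $P$ and half of $S[P]$ has $\omega=1$, we get $\ip g{f_2}\ge1/2-1/4>0$.
\end{proof}

The next lemma is the soundness of one update, and it is deterministic. Given an affine $f^*$ with $\|f^*\|=1$, call an anchor $(\chi,q)$ \emph{correct} if $\chi f^*(q)\ge2t\gamma$.

\begin{lemma}[Soundness of an Update]\label{lem:sound}
Suppose Algorithm~\ref{alg:update} returns $g$. Let $\|f^*\|=1$ and $N=\|f^*\|_R$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $\sign(f^*)$ errs on at most $c_1\rho m$ points of $S'$;
\item $\avg_{S'[R]}|f^*|\ge c_0\sqrt\rho\,N/8$;
\item none of the returned anchors is correct.
\end{enumerate}
Then $\ip g{f^*}\ge\gamma\Gamma$.
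\end{lemma}
\begin{proof}
Write $f^*(x)=f^*(sw)+a(w\cdot x-s)+b\cdot x_\perp$. We have $|a|\le N/\sigma$, $\|b\|\le N$ and $|f^*(0)|\le N+tN/\sigma$. Hence $1=\|f^*\|\le4tN/\sigma$, and
\begin{equation}\label{eq:N}
N\ge\eta^{3/2}/4\ge2t\gamma .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
|a|\Delta\le8N\qquad\text{and}\qquad\sum_j(\mu_j-5)_+(b\cdot v_j)^2\le128N^2 .
\end{equation}
For central $f$ this follows from $\Delta=\sigma$ and Line~\ref{line:trace}. For remote $f$, consider a pair of anchors $(\chi,sw\pm z)$. Neither is correct, so
\[
|\nabla f^*\cdot z|<2t\gamma-\chi f^*(sw)\le2N .
\]
Taking $z=(\Delta/4)w$ gives the first part of~\eqref{eq:claim}. Since $t^2-s^2\ge t\Delta/4$, the other choices of $z$ give $(b\cdot v_j)^2\le16N^2/(t\Delta)$. Line~\ref{line:trace} says that $\sum_j(\mu_j-5)_+\le8t\Delta$, and the second part follows.

By check (a) and~\eqref{eq:claim}, $b^\top M(S')b\le7\|b\|^2+128N^2\le(12N)^2$. By~\eqref{eq:omega} and~\eqref{eq:claim}, $\omega|f^*|\le11N+\omega|b\cdot x_\perp|$. These give the first bound below. The second comes from~\eqref{eq:pointwise} and check (a):
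\[
\big(\avg_{S'[P]}[\omega^2(f^*)^2]\big)^{1/2}\le23N,\qquad\big(\avg_{S'[R]}[(f^*)^2]\big)^{1/2}\le3N .
\]
Now $yf^*(x)$ equals $|f^*(x)|$ where $\sign(f^*)$ is right and $-|f^*(x)|$ where it errs. It errs on at most a $c_1\rho$ fraction of each of $S'[P]$ and $S'[R]$. Put $A=\avg_{S'[R]}|f^*|$. By Cauchy--Schwarz,
\[
\ip{g(S')}{f^*}\ge-23\sqrt{c_1\rho}\,N+\tfrac14\big(A-6\sqrt{c_1\rho}\,N\big)\ge\tfrac14A-25\sqrt{c_1\rho}\,N .
\]
Check (b) gives $|\ip{g-g(S')}{f^*}|\le A/8$. Therefore
\[
\ip g{f^*}\ge\frac A8-25\sqrt{c_1\rho}\,N\ge\frac{c_0\sqrt\rho\,N}{128}\ge\gamma\Gamma,
\]
where the last step uses~\eqref{eq:N} and $\rho\ge\rho_0/\sqrt d$.
\end{proof}

We turn to completeness. In the next two lemmas the $x$-marginal of $D$ is $\normal(0,I)$, the function $f$ is fixed with $\err(h_f)\ge10\eta$, and $\Delta$ is a fixed admissible scale. Fact~\ref{fact:slab} gives $\pr[u\le\sigma]\le6\eta$, and $\pr[|w\cdot x|>t]\le2\varphi(t)/t=2\eta$. Hence $\pr[P]\ge2\eta$. Define $g(D)$ and $M(D)$ like $g(S)$ and $M(S)$, with conditional expectations in place of the averages.

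\begin{lemma}[Excess Variance of the Mistakes]\label{lem:trace}
The eigenvalues $\bar\mu_j$ of $M(D)$ satisfy $\sum_j(\bar\mu_j-4)_+\le8\Delta/\sigma$.
\end{lemma}
\begin{proof}
Let $V\subseteq w^\perp$ be spanned by the eigenvectors with eigenvalue above $4$. We may assume $k=\dim V\ge1$. Let $x_V$ be the projection of $x$ onto $V$, and put $Z=\|x_V\|^2/4-2u/\sigma$. Since $\omega\le1$ and $\omega u\le\Delta$,
\[
\omega^2\|x_V\|^2=4\omega^2Z+8\omega^2u/\sigma\le4\log(1+e^Z)+8\Delta/\sigma .
\]
As $\theta\le1/\sigma$, we have $\varphi(\theta+z)\le\varphi(\theta)e^{|z|/\sigma}$ for all real $z$. So $\E[e^{-2u/\sigma}]\le2\sigma\varphi(\theta)=2\eta\le\pr[P]$. Also $x_V$ is independent of $u$, and $\E[e^{\|x_V\|^2/4}]=2^{k/2}$. Thus $\E[e^Z\mid P]\le\E[e^Z]/\pr[P]\le2^{k/2}$. By Jensen's inequality,
\[
\sum_{j:\,\bar\mu_j>4}\bar\mu_j=\E\big[\omega^2\|x_V\|^2\mid P\big]\le4\log(1+2^{k/2})+8\Delta/\sigma\le4k+8\Delta/\sigma .\qedhere
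\]
\end{proof}

\begin{lemma}[Concentration]\label{lem:typical}
With probability at least $1-\exp(Cd-cm/L^2)$, the lists $S[P]$ and $S[R]$ exist, $\|M(S)-M(D)\|\le1$, $\avg_{S[R]}[x_\perp x_\perp^\top]\preceq2I$, and every affine $f'$ satisfies
\[
|\ip{g(S)-g(D)}{f'}|\le\frac{c_0}{16}\|f'\|_R\qquad\text{and}\qquad\avg_{S[R]}|f'|\ge c_0\|f'\|_R .
\]
\end{lemma}
\begin{proof}
Both $P$ and $R$ have mass at least $\eta$, so the lists exist except with probability $2e^{-m/4}$. For unit $b$ we have $\E[e^{(b\cdot x_\perp)^2/4}\mid P]\le\sqrt2/\eta$. Conditioned on $P$, the vector $\omega x_\perp$ therefore has subgaussian norm $O(\sqrt L)$. By~\eqref{eq:omega} and $\Delta/\sigma\le4t^2\le8L$, the vector $\omega y\psi(x)$ has subgaussian norm $O(L)$. Conditioned on $R$, the vector $y\psi(x)$ has subgaussian norm $O(1)$. Fact~\ref{fact:subg} now gives every claim except the last.

For the last, take a $(c_0/6)$-net of size $e^{Cd}$ in $\{f':\|f'\|_R=1\}$. By Fact~\ref{fact:slab} and Hoeffding's inequality, $\avg_{S[R]}|f'|\ge3c_0/2$ on the net, except with probability $e^{Cd-cm}$. By~\eqref{eq:pointwise} and the bound on $\avg_{S[R]}[x_\perp x_\perp^\top]$, this average is $3$-Lipschitz in $f'$ for the norm $\|\cdot\|_R$. The claim follows.
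\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{ssec:final}

Algorithm~\ref{alg:level} performs several runs of the Perceptron. Each run has a set $\mathcal A$ of anchors that it assumes to be correct, with at most one of each orientation.

\begin{algo}
\textbf{Input:} Sample access to $D$; parameters $\eta,\rho$.\\
\textbf{Output:} One of the assertions of Proposition~\ref{prop:level}.
\begin{enumerate}
\item\label{line:norm} Draw $S,S',U$. Reject if $\avg_S\|\bar x\|^2>3d$.
\item Start a queue that contains the empty set. While the queue is nonempty, remove a set $\mathcal A$ from it, let $f=0$, and repeat the following $T$ times:
\begin{enumerate}[label=(\alph*)]
\item If $f$ is remote with orientation $\chi$ and $\mathcal A$ contains an anchor $(\chi,q)$, let $p=\chi\bar q/(2t)$.
\item Otherwise call Algorithm~\ref{alg:update} on $f$. If it rejects or outputs a halfspace, halt with the same result. If not, let $p=g/\Gamma$, and for each returned anchor $(\chi,q)$ add $\mathcal A\cup\{(\chi,q)\}$ to the queue.
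\item Replace $f$ by $f+p$, with each coordinate rounded toward zero to a multiple of $\gamma/(2d)$.
\end{enumerate}
\item Assert that $\opt\ge c_1\rho\eta/6$.
\end{enumerate}
\caption{Testable Perceptron}\label{alg:level}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
A run adds at most $2dT$ sets to the queue, each with one more anchor than its own. A run with two anchors adds none. So there are at most $J=\poly(d/\eta)$ calls to Algorithm~\ref{alg:update}, which gives the running time. The held-out checks affect the execution only by ending it. Hence the calls made are an initial segment of a list of at most $J$ calls that is determined by $S$ alone.

By Line~\ref{line:norm} and Cauchy--Schwarz, $\|g\|\le\frac54\sqrt{3dn/m}\le\Gamma$. Thus every update has $\|p\|\le1$. It also has $\ip pf\le0$, by~\eqref{eq:remote} or Lemma~\ref{lem:violated}. Rounding does not increase the norm, so each step increases $\|f\|^2$ by at most $1$. All iterates therefore lie in the set $\mathcal G$ of grid points of norm at most $\sqrt T$, and $\log|\mathcal G|=O(dL)$.

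\emph{Assertion (i).} By the Chernoff bound, except with probability $|\mathcal G|e^{-cm}$, the following holds for all $f\in\mathcal G$. If $\err(h_f)>40\eta$, the condition in Line~\ref{line:stop} of Algorithm~\ref{alg:update} fails. If $\err(h_f)<10\eta$, it holds. On this event, any halfspace that is output has error at most $40\eta$.

\emph{Assertion (ii).} Suppose the marginal is Gaussian. The check in Line~\ref{line:norm} of Algorithm~\ref{alg:level} fails with probability at most $e^{-cn}$. On the event above, every call that goes past its first line has $\err(h_f)\ge10\eta$. Apply Lemma~\ref{lem:typical} to both $S$ and $S'$, for every such $f\in\mathcal G$ and each of the $O(L)$ admissible scales. The total failure probability is at most $\exp(CdL-cm/L^2)$.

Line~\ref{line:trace} then passes by Lemma~\ref{lem:trace} and Weyl's inequality. Check (a) passes because $M(S)$ and $M(S')$ are both within $1$ of $M(D)$, and its second condition is part of Lemma~\ref{lem:typical}. For check (b), the vectors $\frac1m\sum_i\kappa_i\bar x_i$ with $|\kappa_i|\le1/8$ form a compact convex set with support function $f'\mapsto\frac18\avg_{S'[R]}|f'|$. This set contains $g(S)-g(S')$, because for every $f'$,
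\[
\ip{g(S)-g(S')}{f'}\le\frac{c_0}8\|f'\|_R\le\frac18\avg_{S'[R]}|f'| .
\]
Finally, condition on $S$. Check (c) concerns at most $J$ fixed slabs, each of mass at least $\eta$. By Proposition~\ref{prop:spread}(i), it passes for all of them except with probability $J(e^{-m'/4}+\delta)\le2J\delta$.

\emph{Assertion (iii).} Let $D$ be arbitrary with $\opt<c_1\rho\eta/6$. Fix $f^*$ with $\|f^*\|=1$ whose halfspace has error less than $c_1\rho\eta/6$. Its expected number of mistakes on $S'$ is at most $c_1\rho m/2$. So condition (i) of Lemma~\ref{lem:sound} holds except with probability $e^{-c\rho m}$.

Condition on $S$, and consider one of the at most $J$ slabs $R$ that it determines. We may assume that $R$ has positive mass, since otherwise the call rejects. Let $Q$ be the $x$-marginal of $D$ conditioned on $R$. If $f^*$ is not $\rho$-spread under $Q$, check (c) passes with probability at most $\delta$. If it is $\rho$-spread, then, except with probability $e^{-c\rho m}$, either $S'[R]$ does not exist or
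\[
\avg_{S'[R]}\min\{\sqrt\rho\,|f^*|/\|f^*\|_R,\,1\}\ge c_0\rho/8 .
\]
This inequality implies condition (ii) of Lemma~\ref{lem:sound}. Hence, except with probability $J\delta+(J+1)e^{-c\rho m}$, conditions (i) and (ii) hold in every call that returns a vector.

Suppose that on this event the algorithm reaches its last line. Among the runs whose anchors are all correct, take one with the most anchors. Such a run exists, since the first run has no anchors. No anchor returned during this run is correct, for otherwise a larger set of correct anchors would have entered the queue. Every update in the run therefore has $\ip p{f^*}\ge\gamma$, by Lemma~\ref{lem:sound} or by the definition of a correct anchor. Rounding moves $f$ by at most $\sqrt{d+1}\,\gamma/(2d)\le\gamma/2$. As in the classical analysis of the Perceptron, the final iterate satisfies
\[
T\gamma/2\le\ip f{f^*}\le\|f\|\le\sqrt T .
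\]
This contradicts $T>4/\gamma^2$.

The terms involving $\delta$ add up to at most $3J\delta=3\eta/20$. Since $m\ge C_0dL^3$ and $\rho m\ge\rho_0C_0L^3$, the other failure probabilities add up to at most $\eta/10$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first obtain failure probability $1/10$ for every $\alpha\ge\alpha_1:=480/(c_1\rho_0)$. We may assume $\alpha\le\alpha_1\sqrt d$, since at that value the unlabeled sample bound is already $O((d/\eps)\log^4(d/\eps))$. Put $\rho=480/(c_1\alpha)$, which lies in $[\rho_0/\sqrt d,\rho_0]$.

Run Algorithm~\ref{alg:level} at the levels $\eta_j=2^j\eps/40$, for $j=0,1,\dots$, as long as $\eta_j\le1/5$. Stop at the first level that rejects or outputs a halfspace, and do the same. If there is no such level, output a constant classifier. The sample sizes are bounded by geometric series. All assertions are true except with probability $\sum_j\eta_j/4\le1/10$.

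Suppose they are true. Then a Gaussian marginal is not rejected. A halfspace output at level $0$ has error at most $\eps$. If one is output at a level $j\ge1$, the previous level showed that $\opt\ge c_1\rho\eta_j/12$, so its error is at most $40\eta_j\le\alpha\cdot\opt$. If no level stops, the last one has $\eta_j>1/10$. Then $\alpha\cdot\opt\ge80\eta_j>1$, and any classifier will do.

For general $\tau$, set $\alpha_0=2\alpha_1$ and repeat this procedure $O(\log(1/\tau))$ times independently, with parameters $\alpha/2$ and $\eps/4$. Reject if at least half of the repetitions reject. Otherwise output the hypothesis with the fewest mistakes on $O(\log(1/\tau)/\eps)$ new labeled samples. Completeness follows from the Chernoff bound. For soundness, with probability at least $1-\tau/2$ fewer than half of the repetitions output a hypothesis of error above $\alpha\cdot\opt/2+\eps/4$. If we do not reject, some candidate therefore meets this bound. By the multiplicative Chernoff bound, with probability at least $1-\tau/2$ the selected candidate has error at most twice that of the best candidate plus $\eps/2$.
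\end{proof}

\begin{remark}\label{rem:plain}
When the marginal is Gaussian, the held-out checks pass with high probability, and then they have no effect on the output. Deleting them, with $\alpha=\alpha_0$, leaves an ordinary polynomial-time learner with error $O(\opt)+\eps$ that uses $\wt O(d/\eps)$ samples.
\end{remark}

\section{A Matching Low-Degree Lower Bound: Proof of Theorem~\ref{thm:lower}}

The null distribution has random labels in a band of mass $8\eps$. In the alternative, a tilt in a hidden direction $v$ explains almost all of these labels. The tilt must also avoid making mistakes outside the band, so the law of $v\cdot x$ has to vary with the distance from the band. The next lemma provides a suitable family of laws. Notation in this section is independent of the previous one, and $M\ge4$ is a real parameter.

\begin{lemma}\label{lem:three}
Let $-1\le\theta\le1/(2M)$ and $a=1-M\theta$. There is a random variable $\xi$ with $|\xi|\le2M+2$ such that
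\[
\E[\xi]=\E[\xi^3]=0,\qquad\E[\xi^2]=1,\qquad\E[\xi^4]\le\frac{2M^2}a,\qquad\pr[\xi<\theta]\le\frac{2(1-\theta^2)}{aM^2}.
\]
\end{lemma}
\begin{proof}
Note that $1/2\le a\le M+1$. Let $z=(M-\theta)/a$, which lies in $[1,2M+2]$. By Lagrange interpolation, the weights on the points $-M,\theta,z$ that have total mass $1$, mean $0$ and second moment $1$ are
\[
\frac{1+\theta z}{(M+\theta)(M+z)},\qquad\frac{Mz-1}{(M+\theta)(z-\theta)},\qquad\frac{a}{(M+z)(z-\theta)} .
\]
Since $1+\theta z=(1-\theta^2)/a$, all three are nonnegative, and the first obeys the stated bound. Let $\xi$ have this law. Taking the expectation of $(\xi+M)(\xi-\theta)(\xi-z)=0$ gives $\E[\xi^3]=-M+\theta+z-M\theta z=0$. Multiplying by $\xi$ before taking the expectation gives $\E[\xi^4]=M\theta+(M-\theta)^2/a\le2M^2/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\sigma$ so that $\pr[|x_1|\le\sigma]=8\eps$ for $x_1\sim\normal(0,1)$. Then $\sigma\le C\eps$. Under $D_0$, draw $x\sim\normal(0,I)$. Let $y$ be uniformly random if $|x_1|\le\sigma$, and let $y=\sign(x_1)$ otherwise. This gives (i). The variable $u=yx_1/\sigma$ takes values in $[-1,\infty)$ and has density at most $2\varphi(0)\sigma\le\sigma$.

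For $u\le4M^2$, let $\xi_u$ be given by Lemma~\ref{lem:three} with
\[
\theta_u=\max\Big\{\frac{1-u}{4M},\,-1\Big\},\qquad a_u=\min\Big\{\frac{3+u}4,\,M+1\Big\}.
\]
Let $A_u$ be the law of $\sqrt{1-\nu^2}\,\xi_u+\nu Z$, where $\nu=1/(8M^2)$ and $Z\sim\normal(0,1)$ is independent. The proof does not need this smoothing; we include it to remove the discrete structure used by lattice algorithms~\cite{ZSWB22,DK22}. For $u>4M^2$, let $A_u=\normal(0,1)$. Under $D_v$, draw $(x_1,y)$ as under $D_0$, then draw $y\,(v\cdot x)$ from $A_u$, and let $x$ be an independent standard Gaussian in the remaining directions.

\emph{Proof of (ii).} Let $f(x)=x_1/\sigma+4M\,v\cdot x$, so that $yf(x)=u+4My\,(v\cdot x)$. Suppose $u\le4M^2$, $\xi_u\ge\theta_u$ and $|Z|\le M$. Since $u+4M\theta_u\ge1$, we get $yf(x)\ge1-4M\nu^2-4M^2\nu>0$. For $u\ge4M+1$ we have $\theta_u=-1$, so $\xi_u\ge\theta_u$ almost surely. The error of $\sign(f)$ is therefore at most
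\[
\sigma\int_{-1}^{4M+1}\frac{8\,du}{(3+u)M^2}+\sigma(4M^2+1)\pr[|Z|>M]+\sigma\int_{4M^2}^\infty\pr\Big[Z\ge\frac u{4M}\Big]du\le\frac{C\eps\log M}{M^2}.
\]
This is at most $\eps/\alpha$ when $M^2=C_1\alpha\log\alpha$ for a large constant $C_1$. Fix this value of $M$.

\emph{Proof of (iii).} Let $h_j$ be the orthonormal Hermite polynomials, and put $b_j=\E_u\big[(\E_{A_u}[h_j])^2\big]$. Each $A_u$ matches three moments of $\normal(0,1)$, so $b_0=1$ and $b_1=b_2=b_3=0$. The formula $h_j(\xi)=\E_Z[(\xi+\mathrm iZ)^j]/\sqrt{j!}$ and the bound $|\E[Z^l]|\le\sqrt{l!}$ give $|h_j(\xi)|\le(1+|\xi|)^j$. For $j\ge4$ and $u\le4M^2$ it follows that
\[
\big|\E_{A_u}[h_j]\big|=(1-\nu^2)^{j/2}\big|\E[h_j(\xi_u)]\big|\le(3M)^{j-4}\E\big[(1+|\xi_u|)^4\big]\le C(3M)^{j-4}\frac{M^2}{a_u}.
\]
For $u>4M^2$ the left side is zero. Since $\int_{-1}^{4M^2}a_u^{-2}\,du\le12$, we obtain
\begin{equation}\label{eq:bj}
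b_j\le C\eps M^4(3M)^{2j-8}\qquad(j\ge4).
\end{equation}

The density of $D_v$ with respect to $D_0$ is $\sum_j\E_{A_u}[h_j]\,h_j(y\,v\cdot x)$. Let $\mathcal L$ be the density of $\E_v[D_v^n]$ with respect to $D_0^n$. Consider the subspace of $L^2(D_0^n)$ of polynomials of total degree at most $k$ in coordinates $2,\dots,d$ of the samples, with coefficients that depend arbitrarily on the first coordinates and the labels. It contains every $F$ in the theorem. Let $\mathcal L_k$ be the projection of $\mathcal L$ onto this subspace. Under $D_0$, conditioned on $(x_1,y)$, the expectation of $h_j(y\,v\cdot x)h_l(y\,v'\cdot x)$ is $(v\cdot v')^j$ if $j=l$, and zero otherwise. Hence, for independent uniform $v$ and $v'$,
\[
\|\mathcal L_k\|^2=\sum_{j_1+\dots+j_n\le k}\E_{v,v'}\big[(v\cdot v')^{j_1+\dots+j_n}\big]\prod_{i=1}^nb_{j_i}.
\]
Put $r=\sqrt{k/(d-1)}$. The moments of the uniform distribution on the sphere satisfy $0\le\E[(v\cdot v')^l]\le r^l$ for $l\le k$. The hypothesis $k\alpha^2\log^2\alpha\le cd$ ensures that $9M^2r\le1/2$. By~\eqref{eq:bj},
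\[
\|\mathcal L_k\|^2\le\Big(1+\sum_{j\ge4}b_jr^j\Big)^n\le\exp\big(Cn\eps M^4r^4\big)\le1.01,
\]
where the last step uses the bound on $n$. Finally, Cauchy--Schwarz gives
\[
\big|\E_v\E_{D_v^n}[F]-\E_{D_0^n}[F]\big|=\big|\ip{\mathcal L_k-1}{F-\E_{D_0^n}[F]}\big|\le\sqrt{\|\mathcal L_k\|^2-1}\,\sqrt{\Var_{D_0^n}[F]},
\]
which proves (iii).
\end{proof}

\end{document}
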